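# Tight Rank-Query Bounds for the Swap Sequence of a Red-Green Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the elements of a matroid have costs and be colored red or green. Gabow and Tarjan showed that one sequence of swaps generates a cheapest base with $q$ red elements for every feasible $q$. Their algorithm finds this sequence with $O(m+n\log n)$ independence tests, where $m$ is the number of elements and $n$ is the rank. We determine how far this can be improved when the matroid is given by a rank oracle and only queries are counted. For $n\ge4$ and $m\ge 2n$, solving the problem for all $q$ takes

$$\Theta\left(n\log\frac mn+\frac{n\log n}{\log\log n}\right)$$

rank queries.

The lower bound holds for randomized algorithms, on transversal matroids with costs known in advance. It comes from $2^{\Omega(n\log n)}$ matroids that have different swap sequences, although their rank functions differ by at most $\log n$ on every set.

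The upper bound is deterministic. It recovers any permutation from $O(n\log n/\log\log n)$ two-dimensional prefix counts. It uses exhaustive search between queries, so it is not a bound on running time.

**Key Words.** matroid, swap sequence, weighted matroid intersection, rank oracle, lower bound, transversal matroid, discrepancy, coin weighing, spectral sparsifier.

## 1. Introduction.

Suppose each element of a matroid has a cost and is red or green. The *profile problem* is to find, for every feasible $q$, a cheapest base with exactly $q$ red elements. Gabow and Tarjan [GT], and independently Gusfield [Gu], showed that these bases can be chosen so that each comes from its predecessor by exchanging a green element for a red one. The exchanges form the *swap sequence*. The general algorithm of [GT] computes all of them, even when only one value of $q$ is wanted. It uses $O(m+n\log n)$ independence tests. Gorski, Klamroth and Sudhoff [GKS] build on the same recursion for biobjective matroid optimization.

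This paper asks whether the term $n\log n$ is necessary. The lower bounds of [GT] show that finding the swaps is as hard as sorting. They do not apply once the costs are sorted, and they say nothing about the work of examining the matroid.

For independence tests a counting argument settles the question, since $n$ red and $n$ green elements can be paired in $n!$ ways. For rank queries the same argument gives only $\Omega(n)$. Moreover the obvious instances, made of $n$ hidden parallel pairs, can be solved with $O(n)$ rank queries by the method of Grebinski and Kucherov [GK]; see also Chakrabarty and Liao [CL]. Thus for $m=2n$ the best previous bounds we know of are $\Omega(n)$ and $O(n\log n)$. We show that the answer is $\Theta(n\log n/\log\log n)$.

Section 2 states the results we use from [GT], and expresses the swap sequence as a permutation.

Section 3 proves the lower bound. It also shows that $\Omega(n\log n/\log\log n)$ rank queries are needed to find a cheapest common independent set of every cardinality, in two matroids on $O(n)$ elements. For matroid intersection, Blikstad, Mukhopadhyay, Nanongkai and Tu [BMNT] prove $\Omega(n\log n)$ bounds for deterministic algorithms with independence or dynamic rank oracles. A superlinear bound for ordinary rank queries is posed as an open problem in [CL]. Our bound concerns all cardinalities together. It does not answer that question for a single optimum, nor does it apply to a single value of $q$.

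Section 4 gives a method for recovering integers on the edges of a layered network from their sums along few paths. The network need not be rapidly mixing, or even connected.

Section 5 uses this method to match the lower bound on every matroid. So for $m=2n$, the number of oracle calls made by the algorithm of [GT] can be reduced by a factor of order $\log\log n$, and by no more.

## 2. Matroid Preliminaries.

This section fixes the model and relates swaps to permutations. For basic matroid theory see [W]. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

An algorithm is given the elements with their colors and costs. It learns about the matroid only by asking for the rank $\rho(X)$ of sets $X$. All other computation is free. A randomized algorithm must be correct with probability at least $2/3$ on each instance, and is charged its largest expected number of queries. By a sufficiently small perturbation we can assume the costs are distinct.

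An instance is *reduced* if the red elements $f_1,\dots,f_n$ form a base and so do the green elements $e_1,\dots,e_n$. Each color is indexed in order of increasing cost. Start with the green base, and for $i=1,\dots,n$ exchange $f_i$ for the most costly green element on its fundamental circuit. These exchanges form the *restricted swap sequence*. We use two facts from [GT, Theorem 3.1, Corollaries 3.1 and 3.5, Lemma 3.2].

(F1) In a reduced instance, applying the $q$ cheapest swaps of the restricted sequence to the green base gives a cheapest base with $q$ red elements. Here swap $(e,f)$ costs $c(f)-c(e)$, and ties are broken in favor of the smaller red index.

(F2) In any instance, take the greedy base with all green elements scanned first, and the greedy base with all red elements scanned first. Within a color, scan by increasing cost. Delete the elements in neither base and contract those in both. The result is a reduced instance. Adding the contracted elements to its optimum bases solves the original profile problem.

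We view a permutation $\pi$ of $[n]$ as the set of *points* $(i,\pi(i))$. The first coordinate is the *row* and the second is the *column*. For $0\le x,y\le n$ define the *prefix count*

$$N_\pi(x,y)=|\{i\le x:\pi(i)\le y\}|.$$

Write $F_x=\{f_1,\dots,f_x\}$ and $E_y=\{e_1,\dots,e_y\}$. The next lemma identifies the swaps with the classical Jordan–Hölder permutation of two chains of flats.

**Lemma 2.1.** For each reduced instance there is a unique permutation $\pi$ such that

$$\rho(F_x\cup E_y)=x+y-N_\pi(x,y)\qquad(0\le x,y\le n).\tag{1}$$

The restricted swap sequence is $(e_{\pi(i)},f_i)$, $i=1,\dots,n$.

*Proof.* Let $\pi(i)$ be the least $j$ such that $F_{i-1}\cup E_j$ spans $f_i$. Since both colors are bases, $1\le\pi(i)\le n$. Adding $f_1,\dots,f_x$ to $E_y$ one at a time gives (1). For $x=n$ it gives $N_\pi(n,y)=y$, so $\pi$ is a permutation. The prefix counts determine $\pi$.

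Assume the first $i-1$ swaps are as claimed, and let $H$ be the base they produce. For every $y$, the independent set $H\cap(F_{i-1}\cup E_y)$ has $i-1+y-N_\pi(i-1,y)$ elements. By (1) it spans $F_{i-1}\cup E_y$. Hence the green elements on the fundamental circuit of $f_i$ all lie in $E_y$ if and only if $y\ge\pi(i)$. So the next swap removes $e_{\pi(i)}$. □

## 3. The Lower Bound.

This section constructs large families of matroids in which every rank query has few possible answers. Such families give lower bounds as follows.

**Lemma 3.1.** Consider $H$ instances with the same elements, colors and costs, such that no output is correct for two of them. Suppose each query has at most $d\ge2$ different answers on these instances. Then any randomized algorithm makes at least $\log(H/3)/(3\log d)$ expected queries on one of them.

*Proof.* Suppose the expectation is always at most $Q$. Stop the algorithm if it tries to exceed $3Q$ queries. It is still correct with probability at least $1/3$ on each instance. Some choice of its random bits therefore gives a decision tree that is correct on at least $H/3$ instances. The instances reach at most $d^{3Q}$ leaves of this tree. □

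We first find a matroid whose whole rank function depends on $\pi$ in a stable way.

**Definition 3.1.** The transversal matroid $M_\pi$ has elements $f_1,\dots,f_n,e_1,\dots,e_n$. Element $f_i$ is adjacent to the points of $\pi$ with row at most $i$. Element $e_j$ is adjacent to the points with column at most $j$. A set is independent if it can be matched into the points.

**Lemma 3.2.** $M_\pi$ is a reduced instance with permutation $\pi$. Its rank function is

$$\rho(X)=\min_{0\le x,y\le n}\bigl(x+y-N_\pi(x,y)+|X-(F_x\cup E_y)|\bigr).\tag{2}$$

*Proof.* The set $F_x\cup E_y$ has $x+y-N_\pi(x,y)$ neighbors. All of them can be matched into it: match point $(i,j)$ to $f_i$ if $i\le x$, and otherwise to $e_j$. This proves (1), and shows that both colors are bases.

Let $\Gamma(Y)$ denote the set of neighbors of $Y$. The deficiency form of Hall's theorem states that

$$\rho(X)=\min_{Y\subseteq X}\bigl(|\Gamma(Y)|+|X-Y|\bigr).$$

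If $x$ and $y$ are the largest red and green indices in $Y$ (0 for an absent color), then $\Gamma(Y)=\Gamma(F_x\cup E_y)$. So the term for $Y$ is at least the term for $x,y$ in (2). Conversely, the term for any $x,y$ is at least the term for $Y=X\cap(F_x\cup E_y)$. □

Thus we need many permutations with nearly equal prefix counts. We use the binary nets of discrepancy theory [N]. Their recursive structure and logarithmic discrepancy are well known [LPS]; we prove the form we need.

**Definition 3.2.** Let $n=2^L$. For $L=0$ the only permutation is a *net*. For $L>0$, $\pi$ is a *net* if the functions

$$\pi_0(i)=\lceil\pi(i)/2\rceil,\qquad\pi_1(i)=\lceil\pi(n/2+i)/2\rceil$$

are both permutations of $[n/2]$ and are both nets.

**Lemma 3.3.** There are $2^{nL/2}$ nets on $[n]$. There is an integer function $\Phi_L$ such that every net satisfies $\Phi_L\le N_\pi\le\Phi_L+L$ at all arguments.

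*Proof.* A net is specified by $\pi_0$, $\pi_1$, and one bit for each pair of columns $2j-1,2j$. The bit tells which of the two has its point in the first $n/2$ rows. So the number $H_L$ of nets satisfies $H_L=2^{n/2}H_{L-1}^2$ and $H_0=1$. This gives the count.

Put $y'=\lfloor y/2\rfloor$. Then $N_\pi(x,2y')$ equals $N_{\pi_0}(x,y')$ if $x\le n/2$, and equals $y'+N_{\pi_1}(x-n/2,y')$ otherwise. Also $N_\pi(x,y)-N_\pi(x,2y')$ is 0 or 1. The second assertion follows by induction on $L$. □

**Theorem 3.1.** Let $n=2^L\ge4$, $c(e_j)=j$ and $c(f_i)=2ni$. On the matroids $M_\pi$ with $\pi$ a net, any randomized algorithm for the profile problem makes $\Omega(n\log n/\log\log n)$ rank queries. This holds even if it outputs only the optimum costs, or only the unordered set of swaps.

*Proof.* Fix $X$. Replacing $N_\pi$ by $\Phi_L$ in (2) increases each term, and hence the minimum, by an integer between 0 and $L$. So $\rho(X)$ takes at most $L+1$ values as $\pi$ ranges over the nets.

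Let $\mathrm{opt}(q)$ be the optimum cost with $q$ red elements. The swap costs $2ni-\pi(i)$ increase with $i$. By (F1),

$$\mathrm{opt}(q)-\mathrm{opt}(q-1)=2nq-\pi(q).$$

Thus each kind of output determines $\pi$. Apply Lemma 3.1 with $H=2^{nL/2}$ and $d=L+1$. □

**Corollary 3.1.** Finding a cheapest common independent set of every feasible cardinality, in two matroids on $3n$ elements ($n\ge4$ a power of 2), requires $\Omega(n\log n/\log\log n)$ rank queries. This holds for randomized algorithms, even if one matroid is a known partition matroid and the costs are known integers at most $3n^3$.

*Proof.* For the first matroid, add coloops $t_1,\dots,t_n$ of cost $C=3n^3$ to $M_\pi$. The second matroid allows at most one element from each pair $\{e_j,t_j\}$ and has no other constraint.

Consider a cheapest common independent set of size $n+q$. Since $C$ exceeds the cost of any independent set of $M_\pi$, this set contains a base of $M_\pi$ and exactly $q$ of the $t_j$. A base can be extended in this way if and only if it has at least $q$ red elements. Since $\mathrm{opt}$ is increasing, the set costs $qC+\mathrm{opt}(q)$. Now apply Theorem 3.1. □

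A one-dimensional version of the construction gives the dependence on $m$.

**Corollary 3.2.** For $n\ge4$ and $m\ge2n$, any randomized algorithm for the profile problem on transversal matroids of rank $n$ with $m$ elements makes $\Omega(n\log(m/n)+n\log n/\log\log n)$ rank queries.

*Proof.* For the second term, use Theorem 3.1 with the largest power of 2 not exceeding $n$, and add green coloops and loops.

For the first term, let the elements be $1,\dots,m$, all green, with $c(j)=j$. Put $b=\lfloor m/n\rfloor$, and choose an integer $p_i\in((i-1)b,ib]$ for each $i\in[n]$. Make element $j$ adjacent to vertex $i$ when $p_i\le j$. As in Lemma 3.2, the set $[y]$ has rank $P(y)=|\{i:p_i\le y\}|$, and

$$\rho(X)=\min_{0\le y\le m}\bigl(P(y)+|X-[y]|\bigr).$$

The unique cheapest base is $\{p_1,\dots,p_n\}$. Over all choices of the $p_i$, each $P(y)$ varies by at most 1, and hence so does each $\rho(X)$. Apply Lemma 3.1 with $H=b^n$ and $d=2$. □

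## 4. Weighing Along Paths.

This section shows how to recover edge values from path sums. The outline is the random coin-weighing argument of Erdős and Rényi [ER]: a wrong guess is unlikely to give the right answer to a random weighing.

Random walks have been used as measurements on well-connected graphs [CKMS, XMT]. Rao [R] uses Fourier analysis to bound the concentration of sums along a Markov chain with a spectral gap. Our networks have no such gap. Instead we read a few edges individually, choosing them by the following theorem of Batson, Spielman and Srivastava [BSS, Theorem 1.1 with $d=4$].

**Sparsification Theorem.** Every weighted undirected graph $G$ on $\nu$ vertices has a reweighted subgraph $H$ with at most $4\nu$ edges such that $Q_G(\phi)\le Q_H(\phi)\le9Q_G(\phi)$ for all real functions $\phi$ on the vertices. Here $Q_G(\phi)$ is the weighted sum of $|\phi(u)-\phi(v)|^2$ over the edges $uv$ of $G$.

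The inequalities extend to complex $\phi$ by taking real and imaginary parts.

**Definition 4.1.** A *network* has $\nu$ vertices, in layers $V_0,\dots,V_k$. Each edge goes from one layer to the next, and parallel edges are allowed. The edges have positive weights $w(e)$ that form a flow of value $n$ from $V_0$ to $V_k$. Each vertex $v$ carries positive flow $w(v)$. A set $Z$ of edges is *hidden*, and the others are *visible*. For a parameter $\Delta\ge1$, each hidden edge has weight at least $1/\Delta$, and each vertex meets at most $\Delta$ hidden edges.

An *error* is an integer function $D$ on the edges that is zero on visible edges. Write $D(P)$ for its sum along a path $P$.

Let $P_v$ be the random path from $V_0$ to $v$ obtained by walking backward from $v$. At each vertex $u$ the walk takes an entering edge $e$ with probability $w(e)/w(u)$. Define

$$a_D(v)=\Pr[D(P_v)=0].$$

**Lemma 4.1.** There is a set $S$ of at most $4\nu$ hidden edges such that every error $D$ vanishing on $S$ satisfies

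$$\sum_{e=(u,v):\,D(e)\ne0}a_D(u)^4\le80\Delta^2n.$$

The important feature is that the bound does not depend on the number of layers.

*Proof.* Give each hidden edge weight 1, ignore directions, and merge parallel edges by adding their weights. Apply the Sparsification Theorem. Let $S$ contain one hidden edge for each edge of the sparsifier. Taking $\phi$ to be the indicator of a vertex shows that every weight in the sparsifier is at most $9\Delta$. So for any complex $\phi$,

$$\sum_{(u,v)\in Z}|\phi(u)-\phi(v)|^2\le9\Delta\sum_{(u,v)\in S}|\phi(u)-\phi(v)|^2.\tag{3}$$

Fix $D$ and a complex number $z$ with $|z|=1$. Let $\phi(v)$ be the expected value of $z^{D(P_v)}$. Then $\phi=1$ on $V_0$. For any other vertex $v$, $\phi(v)$ is the weighted mean of $z^{D(e)}\phi(u)$ over the edges $e=(u,v)$ entering $v$. The variance formula gives

$$\sum_{e=(u,v)}w(e)\,|z^{D(e)}\phi(u)-\phi(v)|^2=\sum_{e=(u,v)}w(e)|\phi(u)|^2-w(v)|\phi(v)|^2.$$

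Sum this over all $v\notin V_0$. By conservation of flow the right side telescopes to $n-\sum_{v\in V_k}w(v)|\phi(v)|^2$. Therefore

$$\sum_{e=(u,v)\in Z}|z^{D(e)}\phi(u)-\phi(v)|^2\le\Delta n.\tag{4}$$

Since $D$ vanishes on $S$, (4) bounds the right side of (3) by $9\Delta^2n$. Using $|\alpha+\beta|^2\le2|\alpha|^2+2|\beta|^2$, we get from (3) and (4)

$$\sum_{e=(u,v)\in Z}|\phi(u)|^2\,|z^{D(e)}-1|^2\le20\Delta^2n.\tag{5}$$

Now choose $z$ uniformly on the unit circle. Consider an edge $e=(u,v)$ with $D(e)\ne0$, and put $a=a_D(u)$. The mean of $\phi(u)$ is $a$, so the mean of $|\phi(u)|$ is at least $a$. The number $z^{D(e)}$ is uniform on the circle, so $|z^{D(e)}-1|<a$ with probability at most $a/2$. Since $|\phi(u)|\le1$, the mean of $|\phi(u)|\,|z^{D(e)}-1|$ is at least $a(a-a/2)=a^2/2$. The mean of its square is then at least $a^4/4$. Averaging (5) completes the proof. □

In our application the hidden values are partial sums. So suppose $Z$ is partitioned into ordered lists. Let $\partial D(e)=D(e)-D(e')$ if $e'$ immediately precedes $e$ in its list, and $\partial D(e)=D(e)$ if $e$ is first. Suppose also that each hidden edge has a positive integer *bound* $b(e)$. Let $b(Z)$ be the sum of these bounds.

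**Theorem 4.1 (Weighing Theorem).** Let $L$ exceed a suitable absolute constant. Suppose $|Z|\le nL$, and suppose $\Delta$ and all $b(e)$ are at most $L^{1/30}$. Then there are a set $S'$ of $O(\nu+nL^{2/3})$ hidden edges, and a list $\mathcal P$ of at most $\nu+48b(Z)/\log L$ paths starting in $V_0$, with the following property. If an error $D$ satisfies $|\partial D|\le b$, vanishes on $S'$, and has sum zero on each path of $\mathcal P$, then $D=0$.

*Proof.* For a vertex $v$, let $b(v)$ be the sum of the bounds of the hidden edges leaving $v$. For a vertex set $A$, let $b(A)=\sum_{v\in A}b(v)$. Form $\mathcal P$ by drawing $\lceil48b(v)/\log L\rceil$ copies of $P_v$ for each $v$, all independently. Say an error *passes* if it has sum zero on all these paths.

Take $S$ from Lemma 4.1. Let $\mathcal D$ be the set of errors that vanish on $S$ and satisfy $|\partial D|\le2b$. We first choose $\mathcal P$ so that every passing member of $\mathcal D$ has small support.

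For $D\in\mathcal D$ let $A(D)=\{v:a_D(v)\le L^{-1/8}\}$. Call an edge *exceptional* if $D$ is nonzero on it and its tail is outside $A(D)$. By Lemma 4.1 there are at most $s=80\Delta^2n\sqrt L$ exceptional edges. For large $L$ we have $n\le s\le nL$. So the set of exceptional edges has at most $(3nL/s)^s\le(3L)^s$ possibilities.

Fix $A(D)=A$ and the exceptional edges, and specify $D$ in list order. An edge that is exceptional or has its tail in $A$ has at most $4b(e)+1\le8^{b(e)}$ possible values. All other edges have value 0. So with $\tau=nL^{2/3}$, the number of $D\in\mathcal D$ with $A(D)=A$ is at most

$$(3L)^s\,8^{sL^{1/30}}\,8^{b(A)}\le2^{\tau+3b(A)}.$$

The inequality holds for large $L$ because $s\le80nL^{17/30}$.

Each such $D$ passes with probability at most

$$(L^{-1/8})^{48b(A)/\log L}=2^{-6b(A)}.$$

There are $2^\nu$ sets $A$. So the probability that some $D\in\mathcal D$ with $b(A(D))\ge\nu+\tau$ passes is at most $2^{\nu+\tau-3(\nu+\tau)}<1$. Fix $\mathcal P$ so that none does. Then every passing member of $\mathcal D$ is nonzero on at most $\nu+\tau+s$ edges.

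It remains to eliminate these errors. Start with $S'=S$. As long as some nonzero passing error with $|\partial D|\le b$ vanishes on $S'$, choose one and add its support to $S'$. When this stops, $S'$ has the desired property.

To bound $|S'|$, let $D^*$ be the sum of the chosen errors. They have disjoint supports, so at most two of them contribute to any one value $\partial D^*(e)$. Hence $|\partial D^*|\le2b$. Also $D^*$ vanishes on $S$ and passes. Its support is $S'-S$, so $|S'|\le5\nu+\tau+s$. □

## 5. A Matching Algorithm.

This section recovers an arbitrary permutation $\pi$ from $O(n\log n/\log\log n)$ values of $N=N_\pi$. By (1), each value costs one rank query.

The plain method repeatedly halves the range of rows that can contain each point. It has $\log n$ levels and uses $O(n)$ queries per level. We divide the levels into short stages and advance all the stages together. The counts needed for one advance become the hidden edges of a network. After some shared preparation, one query gives the sum along any one of the paths we need.

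### 5.1. Boxes.

By adding fixed points to $\pi$ we can assume $n=2^L$. Each prefix count of the larger permutation follows from one prefix count of the original. We also assume $n$ is large, since binary search handles bounded $n$. Set

$$h=\lceil\log L\rceil,\quad T=h^2,\quad g=h^4,\quad K=h^6,\quad\Delta=K^5,\quad k=\lfloor(L-\log K)/g\rfloor.$$

The goal is $O(nL/h)$ queries.

We use levels $0,\dots,kg$. A *stage* runs from one multiple of $T$ to the next. A *band* runs from one multiple of $g$ to the next, and the multiples of $g$ are the *main* levels.

A rectangle is a set $B=(x_0,x_1]\times(y_0,y_1]$ of integer pairs. Its *corners* are the four pairs $(x_i,y_j)$, and we write $x(B)=x_1$ and $y(B)=y_1$. The number of points of $\pi$ in $B$ is denoted $|B|$. It follows from the values of $N$ at the corners. Two rectangles *meet* if they intersect as sets, whether or not they share a point of $\pi$. The *halves* of a rectangle are obtained by bisecting its rows, the *first* half having the smaller rows.

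Divide the square $[n]^2$ by rows into $2^\ell$ equal *strips* of level $\ell$. We cut each strip by columns into *boxes*. At level 0 each box has $K$ columns, except that the last may have fewer. A strip of level $\ell+1$ is tiled by halves of boxes of level $\ell$. Scan these halves in column order, adding each to the current box unless that would give it more than $K$ points. In that case start a new box.

The boxes have the following properties.

(B1) Each box contains between 1 and $K$ points. Each level has at most $3n/K$ boxes.

For the second assertion, note that two consecutive boxes of a strip contain more than $K$ points together, and each strip contains at least $K$ points.

(B2) If a box $B$ meets a box $C$ of a later level, then the rows of $C$ are among those of $B$, and the columns of $B$ are among those of $C$. On each level in between, exactly one box contains $B\cap C$.

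This holds because the column partition of a strip coarsens that of any strip containing it. Consequently, if consecutive boxes meet in a sequence of increasing level, then every box of the sequence contains the nonempty intersection of the first and the last.

A *step* is a pair $(B,C)$ of boxes on consecutive levels that meet. Its *capacity* is $|B\cap C|$. The capacities form a flow of value $n$, with flow $|B|$ through $B$, since each point contributes one unit along the boxes that contain it.

For a box $B$ of level $\ell$ we define two boxes of main levels.

- $B^-$ is on the last main level not after $\ell$. It contains the point of $B$ with largest column.
- $B^+$ is on the first main level not before $\ell$. It contains the point of $B$ with largest row.

**Lemma 5.1.** The following can be found with $O(nL/h)$ queries: all boxes and capacities; $N$ at the corners of each box and its halves; and for each box $B$, the boxes $B^-$, $B^+$ and the values $N(x(B),y(B^-))$, $N(x(B^+),y(B))$.

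*Proof.* Apart from finding $B^-$ and $B^+$, the work is $O(1)$ queries per box. We find $B^+$ by bisecting the rows of $B$ at most $g$ times.

The box $B^-$ can be reached from $B$ by going backward along at most $g$ steps of positive capacity. At most $K$ such steps enter any box, so there are at most $K^g$ known candidates. They have disjoint ranges of columns. Binary search, counting the points of $B$ beyond a given column, finds $B^-$ in $O(g\log K)$ queries.

There are $O(nL/K)$ boxes, so the total is $O(nL\log h/h^2)$. □

For boxes $B$, $C$ that meet, with $C$ on the later level, define

$$U(B,C)=N(x(C),y(B)).$$

The next lemma moves such a value to the main levels.

**Lemma 5.2.** For such $B$ and $C$, the boxes $B^-$ and $C^+$ meet. The data of Lemma 5.1 determine $U(B,C)-U(B^-,C^+)$.

*Proof.* The first assertion follows from (B2). The rows $(x(C^+),x(C)]$ contain no point of $C$, and $y(B)$ is a column of $C$. Hence

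$$N(x(C),y(B))-N(x(C^+),y(B))=N(x(C),y(C))-N(x(C^+),y(C)).$$

The columns $(y(B^-),y(B)]$ contain no point of $B$, and $x(C^+)$ is a row of $B$. Hence

$$N(x(C^+),y(B))-N(x(C^+),y(B^-))=N(x(B),y(B))-N(x(B),y(B^-)).$$

Both right sides are known. Add the two equations. □

A *chain* is a sequence of boxes $A_0,\dots,A_r$, where $A_j$ has level $jg$ and consecutive boxes meet. Its *value* is $\sum_{j=1}^rU(A_{j-1},A_j)$.

**Lemma 5.3.** Given the data of Lemma 5.1, the values of any $Q\le nL$ chains can be found with $Q+O(nL/h^3)$ queries.

*Proof.* Consider a chain with $r\ge1$, and put $X_j=x(A_j)$ and $Y_j=y(A_j)$. By (B2) the rectangle $J_j=(X_r,X_j]\times(Y_{j-1},Y_j]$ lies in $A_j$. We have

$$|J_j|=N(X_j,Y_j)-U(A_{j-1},A_j)-N(X_r,Y_j)+N(X_r,Y_{j-1}).$$

Sum over $j=1,\dots,r$, noting that $J_r$ is empty. This shows the value of the chain is

$$N(X_r,Y_0)+\sum_{j=1}^{r-1}\bigl(N(X_j,Y_j)-|J_j|\bigr).$$

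The first term takes one query, and the values $N(X_j,Y_j)$ are known.

We find the numbers $|J_j|$ for all chains together. Suppose a box $A$ lies on $p$ chains. Their rectangles cut $A$ into a grid with at most $p+1$ parts in each direction. Bisect this grid recursively, counting the points in each part and discarding parts with none. The depth is $O(\log(p+2))$, and at most $K$ parts survive at each depth. So $O(K\log(p+2))$ queries give all the counts in $A$.

A main level has at most $3n/K$ boxes, and their numbers $p$ sum to at most $nL$. By concavity of the logarithm the level costs $O(n\log(KL))=O(nh)$ queries. There are $O(L/g)$ main levels, so the total is $O(nL/h^3)$. □

### 5.2. Refining the Boxes.

For $0\le t\le T$, a *$t$-cell* is an intersection $B\cap B'$ that contains a point of $\pi$, where $B$ is a box on the first level $\ell$ of a stage and $B'$ is a box of level $\ell+t$. Cells of different stages are regarded as distinct. The $t$-cells of one stage partition the points. The $(t+1)$-cells are those halves of $t$-cells that contain a point.

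Say the $t$-cells are *known* if we have a list of them, and for each cell $(x_0,x_1]\times(y_0,y_1]$ we have its number of points and the values $N(x_0,y_1)$ and $N(x_1,y_1)$. The 0-cells are boxes, so they are known after Lemma 5.1.

**Lemma 5.4.** If $t<T$ and the $t$-cells are known, then $O(nL/h^3)$ further queries make the $(t+1)$-cells known.

*Proof.* We identify the unknowns, place them in a network, and apply the Weighing Theorem.

Consider a stage with first level $\ell$, and a box $B'=(x_0,x_1]\times(y_0,y']$ of level $\ell+t$. Let $C$ be the box of the next level that contains the first half of $B'$. Put $x=x(C)=(x_0+x_1)/2$. Let the $t$-cells in $B'$ be $B_1\cap B',\dots,B_r\cap B'$, in column order, and put $y_j=y(B_j)$. Let $\gamma_j$ be the number of points in the first half of the $j$th cell. Then

$$U(B_j,C)=N(x,y_j)=N(x_0,y_j)+N(x,y_0)-N(x_0,y_0)+\gamma_1+\dots+\gamma_j.\tag{6}$$

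The three values of $N$ on the right are known. So it suffices to find all the $\gamma_j$. They give the new cells and their sizes, and (6) gives the new corner values.

If the first half of $B'$ has no point, then all its $\gamma_j$ are 0. Otherwise create a list of $r$ hidden edges. The $j$th goes from $B_j^-$ to $C^+$ and has bound $|B_j\cap B'|$. Do this for all stages and all $B'$. The vertices of the network are the boxes of the main levels. Thus

$$\nu=O(nL/(gK)),\qquad|Z|\le b(Z)\le nL/T.$$

Each hidden edge crosses one band. Its *route* is the sequence of boxes in that band containing $B_j^-\cap C^+$. The route is known without queries. By (B2) it consists of four pieces, each following the boxes that contain a single point of $\pi$:

- from $B_j^-$ to $B_j$, the point $p_1$ of $B_j$ with largest column;
- from $B_j$ to $B'$, any point $p_2$ of the cell;
- from $B'$ to $C$, any point $p_3$ in the first half of $B'$;
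- from $C$ to $C^+$, the point $p_4$ of $C$ with largest row.

In particular, each step of a route has capacity at least 1.

Next we show that a box $A$ is on at most $\Delta$ routes. Fix the stage that a route comes from. The level of $A$ then identifies a piece containing $A$, and the point of that piece is one of the at most $K$ points of $A$. Each pair $p_i,p_{i+1}$ shares a box on a fixed level, so either point leaves at most $K$ choices for the other. Hence there are at most $K^4$ quadruples, and $p_2$ determines the hidden edge. Since $A$ lies in at most two bands, it is on at most $2(g/T)K^4\le\Delta$ routes.

Give each hidden edge weight $1/\Delta$, and subtract this amount from the capacity of each step on its route. All capacities remain nonnegative. Within a band the remaining flow is conserved at interior levels, so it decomposes into paths across the band. Replace each path by a weighted edge between its end boxes. These boxes meet, by (B2).

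The resulting edges of a band form a bipartite graph. While it has a cycle, alternately increase and decrease the weights around the cycle until an edge disappears. This preserves the total weight at each vertex and ends with a forest. Take the edges of these forests as the visible edges. There are at most $2\nu$ of them. Together with the hidden edges they satisfy Definition 4.1.

The bounds $b(e)$ and $\Delta$ are at most $h^{30}$, which is at most $L^{1/30}$ for large $n$. Choose $S'$ and $\mathcal P$ by the Weighing Theorem. Query $U$ on each visible edge and each edge of $S'$. The paths of $\mathcal P$ give chains, so Lemma 5.3 gives the sum of $U$ on each of them. The number of queries is

$$O\left(\nu+nL^{2/3}+\frac{nL}{T\log L}+\frac{nL}{h^3}\right)=O(nL/h^3).$$

Finally we show that the answers determine the $\gamma_j$. Consider any integers $\gamma'_j$, each between 0 and the size of its cell. By (6) and Lemma 5.2 they predict a value of $U$ on each hidden edge. Let the error $D$ be the predicted value minus the true value. Then $\partial D=\gamma'-\gamma$, so $|\partial D|\le b$. If the predictions agree with all the answers, the Weighing Theorem gives $D=0$, and so $\gamma'=\gamma$. □

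The complete algorithm is as follows.

```
    procedure R;  comment recover the permutation from its prefix counts;
    begin
1.  find the boxes and the other data of Lemma 5.1;
2.  for t := 0 to T-1 do
        begin
3.      build the network of Lemma 5.4 for the t-cells;
4.      choose edges and paths by the Weighing Theorem;
5.      query the visible and chosen edges, and find the path sums;
6.      deduce the (t+1)-cells;
        end;
7.  for each column do locate its point, one stage at a time;
    end R;
```

Lines 4 and 6 are finite searches and make no queries.

**Theorem 5.1.** Procedure R deterministically recovers any permutation of $[n]$, $n\ge4$, from $O(n\log n/\log\log n)$ prefix counts.

*Proof.* Line 1 uses $O(nL/h)$ queries. By Lemma 5.4, lines 2–6 use $O(TnL/h^3)=O(nL/h)$ queries and make the $T$-cells known.

For line 7, consider a column $y$. The difference $N(x,y)-N(x,y-1)$ tells whether its point has row at most $x$. Suppose we know the strip containing this point on the first level of a stage. Then we know its box $B$. The point lies in one of the at most $K$ $T$-cells of this stage in $B$, and these have disjoint ranges of rows. Binary search finds that cell in $O(\log K)$ queries, and with it the strip on the last level of the stage.

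After the last stage, $L-kg\le g+\log K$ bisections find the row. So line 7 uses $O(n(L\log K/T+g+\log K))=O(nL/h)$ queries. □

**Theorem 5.2.** Let $n\ge4$ and $m\ge2n$. With computation between queries unrestricted, the profile problem on matroids of rank $n$ with $m$ elements has deterministic and randomized rank-query complexity

$$\Theta\left(n\log\frac mn+\frac{n\log n}{\log\log n}\right).$$

*Proof.* The lower bound is Corollary 3.2.

For the upper bound, first find the two greedy bases of (F2). The greedy base for a given order consists of the $n$ elements at which the rank of a prefix increases. Cut the order into $n$ nearly equal blocks, query the prefixes ending at block boundaries, and locate each increase by binary search within its block. This takes $O(n\log(m/n))$ queries.

The reduced instance of (F2) has rank at most $n$, and each of its rank queries costs one query to the given matroid. Find its permutation by (1) and Theorem 5.1, or directly if its rank is less than 4. Lemma 2.1, (F1) and (F2) then give all the desired bases with no further queries. □
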